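# Combinatorial Multi-Access Coded Caching with Private Caches: The Optimal Uncoded-Placement Rate Depends on Constant-Weight Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the combinatorial multi-access plus private (CMAP) network, each of $K=\binom{\Lambda}{r}$ users reads $r$ of $\Lambda$ access caches and also owns a private cache. With either kind of cache alone, the optimal rate under uncoded placement is given by ratios of binomial coefficients. We ask whether it stays this simple when both kinds are present. We assume uncoded placement, $r\ge2$, at least $K$ files, and an integer access replication factor $t$. When the single-user lower bound on the rate is at most $1/2$, we determine the gap between the optimal rate and that bound, up to a factor depending only on $r$. The answer is an explicit function of the largest sizes of binary constant-weight codes of length $\Lambda-t$ and weight $r$. Conversely, these sizes can be recovered from the optimal rates. In particular, for each $q$, the optimal rate of one explicit network decides whether a projective plane of order $q$ exists. We also find the exact optimal rate in three regimes, including $t=\Lambda-r-1$ with any private memory. Finally, we find the asymptotic rate as $r\to\infty$ when the private caches hold a fixed positive fraction of the library.

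**Index Terms**—Coded caching, combinatorial multi-access network, private caches, index coding, constant-weight codes.

## I. Introduction

In coded caching, a server fills caches before the demands are known and then serves many users with each broadcast. Maddah-Ali and Niesen [1] introduced the technique for users with dedicated caches. Their scheme, the MAN scheme, is optimal under uncoded placement when there are at least as many files as users [2], [3]. In the combinatorial multi-access network, the caches sit at $\Lambda$ access points and there is one user for every $r$-subset of them. The scheme of [4] is optimal there under the same assumptions [5].

Users with one shared cache and one private cache were studied in [6]. Singh, Mahesh and Rajan [7] added private caches to the combinatorial network, which gives the CMAP network. They proposed a placement, and a delivery scheme for one private cache size. In [8] they extended the delivery to a class of further parameters. The index coding bounds in both papers concern that particular placement. For general placements, [7] gives a cut-set bound and a comparison with the dedicated network. Its plots indicate that the achievable rate nears the lower bound as the memory grows.

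This paper asks how large the remaining gap is under the *best* uncoded placement, and whether it has a closed form as in the two parent networks. Once the access caches are filled, the server can still use the private caches to choose which users miss each bit. We show that these users should share as few access caches as possible. In other words, they should form a good constant-weight code.

Combinatorial designs have been used to define access topologies [9] and to reduce subpacketization [10]. Here the topology is fixed and the subpacketization is unrestricted, and the designs are forced by a converse.

### A. Our Contributions

All results assume uncoded placement, $r\geq 2$, at least as many files as users, and an integer access replication factor $t$. Delivery is unrestricted.

- We prove a lower bound for every uncoded placement in terms of constant-weight codes, and we build a scheme from any such code.
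- When the single-user bound is at most $1/2$, our bounds determine the gap to it within a factor depending only on $r$.
- An exact formula for the optimal rate would therefore give the size of every optimal binary constant-weight code. It would also decide the existence of projective planes of every order.
- We find the exact optimum in three regimes. In particular, the rates $1/2$ and $1/3$ in the first examples of [7] and [8] drop to the optimal values $5/12$ and $7/30$.
- For private caches holding a fixed positive fraction of the library, we find the optimal rate up to an error that vanishes as $r\to\infty$.

*Organization of the paper:* Section II contains the model and the tools. Section III states the results, and Section IV proves the general bounds. Section V compares rates. Section VI treats the cases of exact or asymptotic optimality, and Section VII concludes.

*Notation:* We write $[a]=\{1,\dots,a\}$ and $x_+=\max(x,0)$. The family of $r$-subsets of a set $T$ is $\binom Tr$. For a function $f$ on consecutive integers, $\bar f$ is its piecewise linear interpolation. We write $x\lesssim y$ if $x\le C_ry$ for a constant depending only on $r$, and $x\asymp y$ if also $y\lesssim x$.

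## II. System Model and Preliminaries

### A. System Model

A server holds $N$ independent, uniformly distributed files of equal size. There are $\Lambda$ access caches of $M_a$ files each. The users are the $K=\binom\Lambda r$ sets $u\in\binom{[\Lambda]}r$. User $u$ reads the access caches in $u$ and a private cache of $M_p$ files. Throughout, $2\le r<\Lambda$ and $N\ge K$.

In the placement phase, the server copies library bits into the caches. In the delivery phase, each user requests a file and the server broadcasts a message from which all users decode. The rate is the worst-case message length, measured in files. Its infimum over file sizes, uncoded placements and delivery schemes is $R^*_{UC}$. Put

$$t=\frac{\Lambda M_a}{N},\qquad t_p=\frac{KM_p}{N},\qquad m=\Lambda-t,\qquad n=\binom mr,\qquad h=n-t_p .$$

We assume that $t$ is an integer, while $t_p$ may be any nonnegative real. A bit stored in $t$ access caches is out of reach of $n$ users, and the private caches can supply it to $t_p$ of them on average. If $h\le0$ the optimal rate is zero, so we assume $h>0$.

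The *type* of a bit is the pair $(T,G)$. Here $T$ is the set of access caches that do not store the bit, and $G\subseteq\binom Tr$ is the set of users that cannot read it from any cache. For a uniformly random library bit, the memory constraints give

$$\mathbb E|T|\ge m,\qquad \mathbb E\Big[\tbinom{|T|}{r}-|G|\Big]\le t_p. \tag{1}$$

Convexity gives $\mathbb E|G|\ge h$, so some user misses at least a fraction $h/K$ of some file. This is the *single-user bound* $R^*_{UC}\ge h/K$. We study the gap

$$\Delta=KR^*_{UC}-h\ \ge 0 .$$

Our schemes split every file in the same way, invariantly under permutations of $[\Lambda]$, into types with $|T|=m$ and $|G|=k$. The mini-subfile of type $(T,G)$ is stored in the access caches outside $T$ and in the private caches of the users in $\binom Tr\setminus G$. Each access cache then holds $M_a$ files, and each private cache holds $N(n-k)/K$ files. Memory sharing between such schemes is therefore feasible whenever the mean of $k$ is $h$, and the rates average. The placement of [7], [8] uses all such types equally. We call it the *uniform placement*.

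### B. MAN Scheme

Suppose there are $L$ users, and each file is split equally into parts indexed by the $k$-sets of users that miss them. The MAN delivery [1] then has rate

$$\frac{k}{L+1-k}=\frac{k+\psi_L(k)}{L},\qquad\text{where}\quad \psi_L(k)=\frac{k(k-1)}{L+1-k}.$$

On $\{0,\dots,L\}$, the function $\psi_L$ is nonnegative, nondecreasing and convex.

### C. Index Coding Preliminaries

The first tool is the acyclic bound of [11], in the averaged form used in [2], [3].

**Lemma 1.** If a scheme with uncoded placement has rate $R$, then for any distinct users $u_1,\dots,u_L$,

$$R\ge\sum_{i=1}^L\Pr(u_1,\dots,u_i\in G). \tag{2}$$

Consequently, with $k=|G\cap\{u_1,\dots,u_L\}|$,

$$R\ge \mathbb E\,\frac{k}{L+1-k}. \tag{3}$$

*Proof.* Fix distinct demands. For each $i$, hide the bits of the file requested by $u_i$ that all of $u_1,\dots,u_i$ miss. Reveal the rest of the library to a receiver that hears the broadcast. Once it has decoded the files of $u_1,\dots,u_{i-1}$, it knows everything that $u_i$ can read, so it decodes the file of $u_i$. The broadcast is therefore at least as long as the number of hidden bits. Averaging over distinct demands gives (2).

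Now average (2) over the orders of the $L$ users. The initial run of members of $G$ has mean length $k/(L+1-k)$, which gives (3). ∎

The second tool is the local coloring code of Shanmugam, Dimakis and Langberg [12], applied to caching in [13]. For $w\in G$, let $(w,T,G)$ denote the mini-subfile of type $(T,G)$ in the file requested by $w$. A coloring of these triples is *proper* if $w\notin G'$ whenever distinct triples $(w,T,G)$ and $(w',T',G')$ have the same color. User $u$ *sees* a color if some triple of that color has $u\in G$.

**Lemma 2 ([12]).** Suppose the mini-subfiles have equal size and each user sees at most $L$ colors of a proper coloring. Then $L$ transmissions of that size suffice.

*Proof.* XOR the mini-subfiles in each color class. Over a large field, send $L$ linear combinations of these XORs, using a Vandermonde matrix. A user can compute every XOR whose color it does not see, and it solves for the others. By properness, it caches all other terms of any XOR containing a mini-subfile it wants. ∎

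### D. Constant-Weight Codes

The *distance* between $r$-sets $u$ and $w$ is $|u\setminus w|$. The number of other users within distance $j$ of a given user is

$$V_j=\sum_{i=1}^j\binom ri\binom{\Lambda-r}{i}.$$

For a family $\mathcal C$ of $r$-sets, let $P_j(\mathcal C)$ be the number of ordered pairs of members at distance $j$. Call $\mathcal C$ *$j$-separated* if distinct members are at distance more than $j$. Let $\mathcal C_j$ be a largest $j$-separated family in $\binom{[m]}r$, and put

$$A_j=|\mathcal C_j|=A(m,2j+2,r).$$

Here $A(m,d,r)$ is the largest size of a binary code of length $m$, constant weight $r$ and Hamming distance at least $d$ [14], [15]. We have $n=A_0\ge A_1\ge\dots\ge A_r=1$. Parts (a) and (b) of the next lemma are classical.

**Lemma 3.**

- (a) $A_1\le n/(m-r+1)$, and $A_j\asymp m^{r-j}$ for $0\le j\le r$.
- (b) A $j$-separated family on $x$ points has at most $A_j\max\{1,\binom xr/n\}$ members.
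- (c) If $A_i>A_j$, then $A_i-A_j\gtrsim A_i$.
- (d) If $j>i$, then $P_j(\mathcal C_i)\lesssim A_i^2/A_j$.

*Proof.* (a) No $(r-j)$-set lies in two members, so $A_j\le\binom m{r-j}/\binom rj$. Greedy selection gives $A_j\ge n/\big(\binom rjm^j\big)$, and $n\ge(m/r)^r$.

(b) This is clear for $x\le m$. For $x>m$, average the number of members inside a random $m$-subset.

(c) By (a), $A_j\le A_i/2$ once $m$ exceeds a constant depending on $r$. For smaller $m$, the two numbers are distinct integers bounded in terms of $r$.

(d) Fix a member $c$, and consider the members that meet $c$ in a given $(r-j)$-set. Their parts outside $c$ pairwise share fewer than $j-i$ points, so there are at most $m^{j-i}$ of them. Thus $P_j(\mathcal C_i)\le A_i\binom rjm^{j-i}$, and (a) applies. ∎

## III. Main Results

The assumptions of Section II-A hold throughout: $2\le r<\Lambda$, $N\ge K$, $t$ is an integer, and $h>0$.

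**Theorem 1 (Lower bound).** For $1\le j\le r$,

$$\Delta\ \ge\ \max\Big\{2,\ \frac{h}{3A_j}\Big\}\,\frac{(h-A_j)_+}{V_j}.$$

*Proof.* See Section IV-B. ∎

**Theorem 2 (Achievability).**

(a) For any random family $\mathcal C\subseteq\binom{[m]}r$ with $\mathbb E|\mathcal C|=h$,

$$\Delta\le\sum_{j=1}^r\binom rj\,\frac{\mathbb E P_j(\mathcal C)}{\binom{t+j}{j}}.$$

(b) $\Delta\le\bar\psi_n(h)$.

*Proof.* See Section IV-A. ∎

The central result is that these bounds match up to a factor depending only on $r$.

**Theorem 3 (Order of the gap).** If $h\le K/2$, then

$$KR^*_{UC}-h\ \asymp\ h\sum_{j=1}^{r}\left(\frac{h}{A(m,2j+2,r)}-1\right)_{+}\Lambda^{-j}. \tag{4}$$

The implied constants depend only on $r$.

*Proof.* See Section IV-C. ∎

**Corollary 1.** Fix $r$, $m$ and an integer $h$ with $2\le h\le n$. Let $d$ be the largest possible minimum distance of $h$ distinct $r$-subsets of $[m]$. As $\Lambda\to\infty$ with $t=\Lambda-m$ and $t_p=n-h$,

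$$R^*_{UC}=\frac hK\Big(1+\Theta(\Lambda^{-d})\Big),$$

with constants depending on $r$ and $m$. Hence, for $1\le j\le r$, the number $A(m,2j,r)$ is the largest integer $h\le n$ for which $\Delta=O(\Lambda^{-j})$.

*Proof.* We have $A_d<h\le A_{d-1}$, so the first nonzero term of (4) has index $d$. For $h=1$, (4) gives $\Delta=0$. ∎

A single network already contains a design problem.

**Corollary 2.** Let $q\ge2$ be an integer, and take $r=q+1$, $m=h=q^2+q+1$ and $\Lambda\ge m^4$. If a projective plane of order $q$ exists, then $\Delta<1/V_{q-1}$. If none exists, then $\Delta\ge2/V_{q-1}$.

*Proof.* The members of a $(q-1)$-separated family share at most one point. Since $m\binom{q+1}2=\binom m2$, such a family with $m$ members is the same thing as a projective plane of order $q$. If there is none, then $h-A_{q-1}\ge1$ and Theorem 1 applies.

If there is one, all its pairs of lines are at distance $q$. Theorem 2(a) gives $\Delta\le(q+1)m(m-1)/\binom{t+q}q$. Moreover,

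$$\binom{t+q}{q}\ge\frac{(\Lambda-m)^q}{q!}\ge\frac{\Lambda^q}{2\,q!},\qquad V_{q-1}\le\binom{q+1}{2}\frac{\Lambda^{q-1}}{(q-1)!}.$$

Therefore $\Delta V_{q-1}\le m(m-1)^3/\Lambda<1$. ∎

**Remark 1.** Both kinds of cache are needed for this effect. If $M_p=0$, then $h=n$, and a bit stored in $t$ access caches leaves no family $G$ to choose. If $M_a=0$, then $m=\Lambda$, and the last term of (4) dominates the others up to a constant.

In three regimes the optimum can be found exactly.

**Theorem 4 (Exact rates).**

- (a) If $t=\Lambda-r-1$, then $\Delta=\bar\psi_{r+1}(h)/(\Lambda-r)$.
- (b) We always have $\Delta\ge\bar\psi_K(h)$. For $t\ge1$, equality holds if and only if $r\lceil h\rceil\le m$.
- (c) If $1<h\le2$, then $\Delta=2(h-1)/V_s$, where $s=\min(r,m-r)$.

*Proof.* See Sections VI-A to VI-C. ∎

Part (b) says exactly when the CMAP network performs as well as a dedicated network whose users miss the same fraction $h/K$. The last result covers large $r$, where the constants of Theorem 3 are weak.

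**Theorem 5 (Large access degree).** Let $g=n/K$, $\mu=M_p/N>0$ and $\varepsilon=1/(r+1)$. Then

$$\frac{(g-\varepsilon)(g-\mu-\varepsilon)_+}{\mu+\varepsilon}\le R^*_{UC}\le\frac{g(g-\mu)}{\mu}.$$

If $\mu$ is bounded away from zero, the two sides differ by $O(1/r)$, uniformly in $\Lambda$ and $t$.

*Proof.* See Section VI-D. ∎

## IV. Achievability and Lower Bound

### A. Achievability Scheme

We begin with an example.

**Example 1.** Let $r=3$ and $m=h=7$. Split each file into $F=30\binom\Lambda7$ mini-subfiles, one for each $7$-set $T$ and each of the $30$ Fano planes $G$ on $T$. Group the demanded triples $(w,T,G)$ by the $4$-set $D=T\setminus w$. Each user disjoint from $D$ wants six triples of this group and caches all the other users' triples in it. So six XORs serve the group.

Every line of $G$ other than $w$ meets $D$ in two points. A user $u$ with $|u\cap D|\in\{1,3\}$ therefore caches the whole group. By Lemma 2, $6\binom{\Lambda-3}4+18\binom{\Lambda-3}2$ transmissions suffice, and

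$$\Delta\le\frac{252}{(\Lambda-5)(\Lambda-6)}.$$

The groups with $|u\cap D|=1$ would have contributed a term of order $1/\Lambda$. The Fano structure removes that term.

We now prove Theorem 2(a). By memory sharing, it suffices to treat a fixed family $\mathcal C$ of size $k\ge1$, since the empty family needs no transmission.

*Placement Phase:* Use all types $(T,G)$ in which $|T|=m$ and $G$ is an isomorphic copy of $\mathcal C$ on $T$. If an $m$-set carries $\nu$ copies, the subpacketization is $F=\nu\binom\Lambda m$.

*Delivery Phase:* Take new symbols $1^*,\dots,r^*$. Given $(w,T,G)$, put $D=T\setminus w$. Rename the elements of $w$, in increasing order, as $1^*,\dots,r^*$. This turns $G$ into a family $\Gamma$ on $D\cup\{1^*,\dots,r^*\}$. Give the triple the color $(D,\Gamma)$ and apply Lemma 2. The grouping by $D$ is the one used in [4].

*Decodability:* Suppose $(w,T,G)$ and $(w',T',G')$ have the same color $(D,\Gamma)$, and $w\in G'$. Then $w\subseteq D\cup w'$ and $w\cap D=\emptyset$, so $w=w'$. Hence $T=T'$ and $G=G'$, and the coloring is proper.

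*Performance:* For a given $D$, the possible $\Gamma$ are the copies of $\mathcal C$ that have the starred set as a member. There are $\ell=\nu k/n$ of them. Fix a user $u$. The number of colors with $D\cap u=\emptyset$ is

$$\ell\binom{\Lambda-r}{m-r}=\frac{Fk}{K}.$$

Now let $J=D\cap u$ have size $j$, where $1\le j\le\min(r,m-r)$. There are $\binom rj\binom{\Lambda-r}{m-r-j}$ such sets $D$. User $u$ sees $(D,\Gamma)$ only if some member of $\Gamma$ meets $D$ exactly in $J$.

In a uniformly random $\Gamma$, the starred set plays the role of a uniformly random member of $\mathcal C$. So the expected number of members that meet $D$ in $j$ points is $P_j(\mathcal C)/k$. By symmetry within $D$, user $u$ sees at most a fraction $P_j(\mathcal C)/\big(k\binom{m-r}j\big)$ of the $\ell$ colors. We also have

$$\binom{\Lambda-r}{m-r-j}\Big/\binom{\Lambda-r}{m-r}=\binom{m-r}{j}\Big/\binom{t+j}{j}.$$

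The total number of colors seen by $u$ is therefore at most

$$\frac FK\left(k+\sum_{j=1}^r\binom rj\frac{P_j(\mathcal C)}{\binom{t+j}j}\right).$$

This proves part (a).

For part (b), use the uniform placement with $|G|=k\ge1$, and color $(w,T,G)$ by $(T,G\setminus\{w\})$. For each $T$, the color classes are the MAN transmissions for the $n$ users inside $T$, so the coloring is proper. User $u$ sees only colors with $T\supseteq u$. Hence

$$KR\le K\,\frac{\binom{\Lambda-r}{m-r}\binom n{k-1}}{\binom\Lambda m\binom nk}=\frac{nk}{n+1-k}=k+\psi_n(k). \tag{5}$$

Memory sharing between $k=\lfloor h\rfloor$ and $k=\lceil h\rceil$ completes the proof. ∎

### B. Lower Bound

A general placement could enlarge $T$ for some bits, to make room for a better code. The next lemma shows that it pays for this through a larger $\mathbb E|G|$. Put

$$\delta=\mathbb E|G|-h,\qquad Y=\Big(\tbinom{|T|}{r}-n\Big)_+ .$$

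**Lemma 4.** Every distribution of types satisfying (1) has

$$0\le\mathbb EY\le\min\Big\{\frac{m\delta}{r-1},\ n+\delta\Big\}.$$

*Proof.* By (1), $\mathbb E\binom{|T|}r\le n+\delta$, which gives the second bound. For every integer $x\ge0$,

$$\binom xr-n-\binom{m-1}{r-1}(x-m)\ \ge\ \frac{r-1}{m}\Big(\binom xr-n\Big)_+ .$$

For $x\le m$, this follows from convexity. For $x>m$, use $\binom xr-n\ge\binom m{r-1}(x-m)$ and $\binom{m-1}{r-1}\big/\binom m{r-1}=1-\frac{r-1}m$. Now set $x=|T|$, take expectations, and use $\mathbb E|T|\ge m$. ∎

*Proof of Theorem 1.* We may assume $h>A_j$. Consider any scheme, of rate $R$. Let $P=P_1(G)+\dots+P_j(G)$. Averaging (2) over the $KV_j$ ordered pairs of distinct users within distance $j$ gives

$$KR-h\ \ge\ \delta+\frac{\mathbb EP}{V_j}. \tag{6}$$

Form a graph on $G$ by joining members within distance $j$. It has $P/2$ edges. Let $a$ be its independence number. By Lemma 3(b),

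$$a\le A_j\,(1+Y/n). \tag{7}$$

First, deleting one end of every edge leaves an independent set, so $P\ge2(|G|-a)$. By (7), Lemma 4 and Lemma 3(a),

$$\mathbb Ea\le A_j+\frac{m\,\delta}{(m-r+1)(r-1)}\le A_j+2\delta,$$

because $m\le r(m-r+1)$ and $r\le 2(r-1)$. Thus $\mathbb EP\ge2(h-A_j-\delta)$. Since $V_j\ge2$, inequality (6) yields

$$KR-h\ge\frac{2(h-A_j)}{V_j}.$$

This proves the theorem when $h\le6A_j$.

Second, suppose $h>6A_j$. Turán's theorem gives $|G|^2\le a\,(P+|G|)$. With $\eta=h+\delta$, the Cauchy–Schwarz inequality gives

$$\eta^2\le\mathbb E[a]\,(\mathbb EP+\eta).$$

By (7), Lemma 4 and $h\le n$, we have $\mathbb Ea\le A_j(2+\delta/n)\le2A_j\eta/h$. Therefore

$$\mathbb EP\ge\eta\Big(\frac h{2A_j}-1\Big)\ge\frac{h(h-A_j)}{3A_j},$$

and (6) completes the proof. ∎

**Remark 2.** For the uniform placement with integer $h\ge2$, we have $\mathbb EP_1(G)=h(h-1)r(m-r)/(n-1)$. By (6), every delivery scheme for that placement satisfies

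$$KR-h\ge\frac{h(h-1)(m-r)}{(n-1)(\Lambda-r)}. \tag{8}$$

In the setting of Corollary 1, its gap is thus $\Omega(\Lambda^{d-1})$ times the optimal gap.

### C. Matching the Bounds

We now prove Theorem 3. The lower bound in (4) follows from Theorem 1, because $V_j\lesssim\Lambda^j$ and the sum has $r$ terms. For the upper bound there are two cases.

*Case 1: $t<\Lambda/(4r)$.* A union bound gives $n/K\ge1-rt/\Lambda>3/4$. For $k\in\{\lfloor h\rfloor,\lceil h\rceil\}$, we then have $n+1-k\ge n-h\ge K/4$. If $h\le1$, then $\bar\psi_n(h)=0$. If $h>1$, then $1\le k\le2h$, so $k(k-1)\le 2h(k-1)$. In both situations Theorem 2(b) gives

$$\Delta\le\frac{8h(h-1)_+}{K}.$$

Up to a constant, this is the term $j=r$ of (4).

*Case 2: $t\ge\Lambda/(4r)$.* Now $\binom{t+j}j\gtrsim\Lambda^j$. By Theorem 2(a), it suffices to find a random family $\mathcal C$ of mean size $h$ with

$$\mathbb EP_j(\mathcal C)\lesssim\frac{h\,(h-A_j)_+}{A_j}\qquad\text{for all }1\le j\le r. \tag{9}$$

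If $h\le1$, mix the empty family with a one-member family. Otherwise choose $i$ with $A_{i+1}<h\le A_i$. Let $i'\le r$ be the largest index with $A_{i'}=A_{i+1}$, and put $\kappa=\min(2h,A_i)$.

Form $\mathcal C'$ by keeping each member of $\mathcal C_i$ independently with probability $\kappa/A_i$. Take $\mathcal C=\mathcal C'$ with probability

$$\theta=\frac{h-A_{i'}}{\kappa-A_{i'}},$$

and take $\mathcal C=\mathcal C_{i'}$ otherwise. Then $\mathbb E|\mathcal C|=h$.

We have $\kappa-A_{i'}\gtrsim h$. This is immediate if $\kappa=2h$, and it follows from Lemma 3(c) if $\kappa=A_i$. Hence $\theta\lesssim(h-A_{i'})/h$. For $j>i$, Lemma 3(d) gives

$$\mathbb EP_j(\mathcal C')=(\kappa/A_i)^2P_j(\mathcal C_i)\lesssim h^2/A_j .$$

We check (9) in three ranges.

- For $j\le i$, neither family has a pair at distance $j$.
- For $i<j\le i'$, only $\mathcal C'$ contributes, and $A_j=A_{i'}$. So $\mathbb EP_j(\mathcal C)\lesssim\theta h^2/A_j\lesssim h(h-A_j)/A_j$.
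- For $j>i'$, both families contribute $\lesssim h^2/A_j$. Also $1-A_j/h\ge1-A_j/A_{i'}\gtrsim1$, by Lemma 3(c).

This proves (9) and the theorem. ∎

## V. Numerical Comparison

The table compares the schemes of [7], [8] with the optimum given by Theorem 4(a).

| $(\Lambda,r,t,t_p)$ | Single-user bound | $R^*_{UC}$ | Earlier scheme |
|---|---|---|---|
| $(4,2,1,1)$ | $1/3$ | $5/12$ | $1/2$ [7] |
| $(5,3,1,2)$ | $1/5$ | $7/30$ | $1/3$ [8] |
| $(6,4,1,1)$ | $4/15$ | $7/15$ | $1/2$ [7] |
| $(6,3,2,1)$ | $3/20$ | $1/5$ | $1/4$ [7] |
| $(6,2,3,1)$ | $2/15$ | $3/20$ | $1/4$ [7] |

In the first row, [7] sends six XORs $X_1,\dots,X_6$. Each user already caches one of them entirely, so the five sums $X_1\oplus X_i$, $2\le i\le6$, suffice. Each sum combines eight mini-subfiles. The optimality among regular schemes stated in [7, Sec. VI-A] therefore needs the further condition that each mini-subfile is sent only once.

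The choice of placement matters even in small systems. At $(5,2,1,4)$, Theorem 4(b) gives $R^*_{UC}=2/9$, while by (8) the uniform placement needs rate at least $17/75$. In Example 1, the uniform placement has $KR-h\ge84/(17(\Lambda-3))$. The Fano scheme beats this for every $\Lambda\ge59$.

## VI. Optimality in Special Cases

In each achievability argument below, we treat an integer $k=|G|$ and then use memory sharing between $\lfloor h\rfloor$ and $\lceil h\rceil$. For an $(r+1)$-set $B\subseteq[\Lambda]$, we write $G_B=G\cap\binom Br$.

### A. Optimality for $t=\Lambda-r-1$

Here $m=n=r+1$. Write $\psi=\psi_{r+1}$.

*Achievability:* Use the uniform placement with $k\ge1$. Color $(w,T,G)$ by the intersection $D$ of the members of $G\setminus\{w\}$, with $D=T$ if $k=1$. Then $|D|=r+2-k$, and $D$ contains the point $T\setminus w$. Where the schemes of [7], [8] apply, these color classes are their transmissions. The saving comes from Lemma 2.

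Suppose that $(w',T',G')$ also has color $D$ and that $w\in G'$. If $w\ne w'$, then $D\subseteq w$, which is false. So $w=w'$. The pair $(w,D)$ determines $T=w\cup D$ and $G=\{w\}\cup\{T\setminus\{b\}:b\in T\setminus D\}$. Hence the coloring is proper.

Besides the colors it wants, user $u$ sees only colors $D\subseteq u$. There are $\binom r{k-2}$ of these. Therefore

$$KR\le k+\frac{K\binom r{k-2}}{\binom\Lambda{r+1}\binom{r+1}k}=k+\frac{\psi(k)}{\Lambda-r}.$$

*Converse:* Apply (3) to the $r+1$ users inside $B$, and average over $B$. Each user lies in $\Lambda-r$ such sets, so

$$KR\ge\mathbb E|G|+\frac1{\Lambda-r}\,\mathbb E\sum_B\psi(|G_B|). \tag{10}$$

A supporting line of $\bar\psi$ at $h$ gives $\alpha,\beta\ge0$ with

$$\psi(k)\ge\alpha-\beta(r+1-k)\quad(0\le k\le r+1),\qquad \bar\psi(h)=\alpha-\beta t_p .$$

For a type $(T,G)$, put $x=|T|$ and $p=\binom xr-|G|$. We claim that

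$$\sum_B\psi(|G_B|)\ge\alpha(x-r)-\beta p. \tag{11}$$

If $x\le r$, the right side is nonpositive. If $x>r$, each member of $\binom Tr$ lies in $x-r$ sets $B\subseteq T$. Since $\psi\ge0$,

$$\sum_B\psi(|G_B|)\ge\frac1{x-r}\sum_{B\subseteq T}\psi(|G_B|)\ge\frac{\alpha}{r+1}\binom xr-\beta p .$$

By convexity and $r\ge2$,

$$\binom xr\ge r+1+\binom{r+1}2(x-r-1)\ge(r+1)(x-r).$$

This proves (11). By (1), the right side of (11) has expectation at least $\alpha-\beta t_p=\bar\psi(h)$. Substituting in (10) proves Theorem 4(a). ∎

### B. Optimality of the MAN Rate

Applying (3) to all $K$ users, and then Jensen's inequality, gives

$$KR\ge \mathbb E\big[|G|+\psi_K(|G|)\big]\ge h+\delta+\bar\psi_K(h). \tag{12}$$

Suppose $r\lceil h\rceil\le m$. Then any $k\le\lceil h\rceil$ users together touch at most $m$ access caches. Split each file equally among all $k$-sets $G$ of users. Split each part equally among the $m$-sets $T$ that contain every member of $G$. Each user now reads exactly its cache content in the MAN scheme, so the MAN delivery attains $\Delta=\bar\psi_K(h)$.

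Conversely, suppose $t\ge1$ and $\Delta=\bar\psi_K(h)$. The type distributions satisfying (1) form a compact set. So one of them makes every sum in (2) at most $R^*_{UC}$. By the computation in (12), this distribution has $\delta=0$, and all orders of the $K$ users give the same sum.

Exchanging the users in positions $i$ and $i+1$ changes only the $i$th term of (2). Hence, for a set $H$ of users, $\Pr(H\subseteq G)$ depends only on $|H|$. It is positive for $|H|=\lceil h\rceil$, because $\mathbb E|G|=h$.

By Lemma 4, $\delta=0$ forces $|T|\le m$ almost surely. Thus every $\lceil h\rceil$ users touch at most $m$ caches. But some $\lceil h\rceil$ users touch $\min(r\lceil h\rceil,\Lambda)$ caches, and $m<\Lambda$. So $r\lceil h\rceil\le m$, which proves Theorem 4(b). ∎

### C. Optimality for $1<h\le2$

Any two $r$-subsets of $[m]$ are within distance $s=\min(r,m-r)$. So $A_s=1$, and Theorem 1 gives the converse.

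For $k=1$, (5) gives $KR=1$. For $k=2$, split each file into $KV_s/2$ equal parts, one for each pair $G$ of users within distance $s$. Spread each part evenly over the $m$-sets $T$ that contain both users. In the delivery phase, treat each part as one mini-subfile.

Give color $u$ to the part $\{w,u\}$ requested by $w$. This coloring is proper, and every user sees $V_s+1$ colors. Hence $KR=2+2/V_s$ is achievable, which proves Theorem 4(c). ∎

### D. Asymptotic Optimality for Large $r$

In (5), $n+1-k\ge t_p$ for $k\le\lceil h\rceil$. So $R^*_{UC}\le nh/(Kt_p)=g(g-\mu)/\mu$.

For the converse, we may assume $g-\varepsilon>\mu$. Choose $B$ uniformly and independently of the bit, and let $I$ indicate the event $B\subseteq T$. By (1) and convexity,

$$\gamma:=\mathbb EI\ \ge\ g_1:=\binom m{r+1}\Big/\binom\Lambda{r+1}.$$

The number $(r+1)(g-g_1)$ is the probability that $B$ has exactly one point outside $[m]$. Hence $\gamma\ge g-\varepsilon$.

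Let $Z=I\,(r+1-|G_B|)$. By (1), $\mathbb EZ\le(r+1)\mu$. Inequality (3) and the Cauchy–Schwarz inequality give

$$R\ge\mathbb E\Big[I\Big(\frac{r+2}{1+Z}-1\Big)\Big]\ge\frac{(r+2)\gamma^2}{\gamma+(r+1)\mu}-\gamma=\frac{\gamma(\gamma-\mu)}{\mu+\varepsilon\gamma}.$$

Since $g-\varepsilon\le\gamma\le1$, Theorem 5 follows. ∎

## VII. Conclusions

Under uncoded placement, combining private caches with combinatorial access caches brings the constant-weight code problem into the rate–memory trade-off. For $r\ge 2$, $N\ge K$, integer $t$ and $h\le K/2$, we determined the gap to the single-user bound within a factor depending only on $r$. We also found the exact rate in three regimes and the asymptotic rate for large $r$.

The results have three limits. For fixed $m$, the code-dependent term is of lower order than the rate itself, and we have not found its leading constant in general. For non-integer $t$, memory sharing extends the schemes, but we claim no matching converse. Finally, the converses do not cover coded placement, which can lower the rate even without private caches [16].

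## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] K. Wan, D. Tuninetti and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[3] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[4] P. N. Muralidhar, D. Katyal and B. S. Rajan, "Maddah-Ali-Niesen scheme for multi-access coded caching," in *Proc. IEEE ITW*, 2021.

[5] F. Brunero and P. Elia, "Fundamental limits of combinatorial multi-access caching," arXiv:2110.07426.

[6] E. Peter, K. K. K. Namboodiri and B. S. Rajan, "Coded caching with shared caches and private caches," arXiv:2209.00299.

[7] D. P. Singh, A. A. Mahesh and B. S. Rajan, "Combinatorial multi-access coded caching with private caches," arXiv:2407.00677.

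[8] D. P. Singh, A. A. Mahesh and B. S. Rajan, "Combinatorial multi-access coded caching with private caches under intersecting index constraints," arXiv:2506.24060.

[9] M. Cheng, K. Wan, P. Elia and G. Caire, "Coded caching schemes for multiaccess topologies via combinatorial design," arXiv:2310.20239.

[10] S. Agrawal, K. V. S. Sree and P. Krishnan, "Coded caching based on combinatorial designs," in *Proc. IEEE ISIT*, 2019.

[11] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[12] K. Shanmugam, A. G. Dimakis and M. Langberg, "Local graph coloring and index coding," arXiv:1301.5359.

[13] M. Ji, A. M. Tulino, J. Llorca and G. Caire, "Caching and coded multicasting: Multiple groupcast index coding," arXiv:1402.4572.

[14] S. M. Johnson, "A new upper bound for error-correcting codes," *IRE Trans. Inf. Theory*, vol. 8, no. 3, 1962.

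[15] A. E. Brouwer, J. B. Shearer, N. J. A. Sloane and W. D. Smith, "A new table of constant weight codes," *IEEE Trans. Inf. Theory*, vol. 36, no. 6, 1990.

[16] K. K. K. Namboodiri and B. S. Rajan, "Combinatorial multi-access coded caching: Improved rate-memory trade-off with coded placement," arXiv:2212.12686.
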